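# GAUSS QUADRATURE AT THE LAST CONSISTENT MOMENT AND THE OPTIMAL ESTIMATION OF ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of size $N$ is taken from a population with an unknown number $s$ of classes, possibly infinite. In 1975 Harris proposed estimating the entropy by Gauss quadrature from sample moments. He left open how many moments to use and how the method behaves statistically.

We show that the number of moments need not be chosen. Let the moments of a measure on $[0,\infty)$ be given with arbitrary errors. For completely monotone integrands, the rule built on the longest consistent initial segment of moments satisfies an oracle inequality, with constant one, against rules of all orders.

We deduce that two modified forms of Harris's estimator, neither of which uses $s$, attain the minimax order of risk when $N\gtrsim s/\log s$. The second form, in which the counts are shifted by error bars, also adapts to easier populations. If all probabilities are at most $A/s$, with $A\ge6$ fixed, it is consistent with $s^{1-o(1)}$ observations. At $N=s$ its error is then of order at most $(\log\log s/\log s)^2$, which we prove optimal. For this form and Zipf's law, we find the exact asymptotics of the number of consistent moments and of the error in the quadrature term.

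AMS Subject Classification: 62G05, 94A17, 44A60, 65D32

Key Words: Estimation of entropy, Gauss quadrature, moment problem, oracle inequality

## 1. Introduction and Summary

Let $X_1,\dots,X_N$, $N\ge3$, be independent observations from a population whose classes have positive probabilities $p_1,p_2,\dots$. The number $s\ge2$ of classes is unknown and may be infinite. We wish to estimate

$$H=-\sum_jp_j\log p_j, \tag{1}$$

which is assumed finite. Let $Z_j$ be the number of observations in class $j$, and let $n_r$ be the number of classes seen exactly $r$ times. Logarithms are natural, $L=\log N$, and $\nu(f)=\int f\,d\nu$. The letters $c,C$ denote positive constants, which are absolute except in the Zipf example.

The natural estimator, which substitutes $Z_j/N$ for $p_j$, fails when $s$ is comparable with $N$. Harris [10], building on [9], observed that the numbers $r!\,n_r$ estimate the moments of a measure carried by the points $Np_j$, and that $H$ is an integral with respect to this measure. He proposed testing the first $k$ sample moments in turn for consistency and building a quadrature rule on those that pass. He gave examples but no risk bounds. He singled out the choice of $k$ as unresolved, since further moments reduce the quadrature error but are less reliable.

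The method has stayed in use. With one node it gives Chao's estimator of the number of classes [1] and the entropy estimator of Chao, Wang and Jost [2]. For the number of classes, Mao and Lindsay [14] proved asymptotic normality at each fixed order. Daley and Smith [4] choose the order by Hankel determinants. They report occasional enormous overestimates, which they attribute to ill-conditioning. We know of no risk bound for these rules when the order is determined in this way.

The optimal theory was reached by other means. Valiant and Valiant [18] showed that the sample size needed is of order $s/\log s$. Wu and Yang [19] and Jiao, Venkat, Han and Weissman [12] showed that, for $N\ge cs/\log s$, the minimax root mean squared error over populations with at most $s$ classes is of order

$$\frac{s}{N\log s}+\frac{\log s}{\sqrt N}. \tag{2}$$

Han, Jiao and Weissman [7] and Hao and Orlitsky [8] obtained adaptive results, in which the effective sample size is of order $N\log N$. These procedures use linear programs or polynomial approximations of a prescribed degree. In the related problem of Gaussian mixtures, Wu and Yang [20] repair inconsistent moments by semidefinite programming.

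We show that Harris's consistency test already supplies the balance he sought, so that $k$ may be taken as large as the sample allows. The main result is Theorem 1 of Section 2. It is deterministic, allows arbitrary errors in the moments, and contains no condition number.

Section 3 applies it to two modified forms of Harris's estimator. Both attain (2). The second also matches, with high probability, the best balance of quadrature error and linearized sampling error over all orders.

Section 4 shows that this second estimator goes beyond the $N\log N$ effective sample size on populations without large classes. There we determine the minimax rate, over a stated range of parameters, and show that the estimator attains it without knowing those parameters. We also solve Harris's Zipf example to first order.

Some ingredients are classical. With exact moments, one-sided bounds by Hermite interpolation go back to Chebyshev, Markov and Stieltjes [13]. Chebyshev and Markov also proved that the nodes vary monotonically under perturbations of alternating sign, as long as the Hankel determinants stay positive [6, Chapter XV]. Theorem 1 covers the case in which they do not. Costin, Dunne and Meynig [3] found that Padé approximants break down at an order logarithmic in the noise. Polyanskiy and Wu [15] found a different kind of self-regularization in nonparametric maximum likelihood.

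## 2. Properties of the Stopped Quadrature Rule

Let $k$ be odd and let $a=(a_0,\dots,a_k)$ be any real sequence. Define a linear functional on polynomials by $\Lambda_a(x^r)=a_r$, and put

$$D_{2i}=\det(a_{u+v})_{u,v=0}^{i},\qquad D_{2i+1}=\det(a_{u+v+1})_{u,v=0}^{i},\qquad D_{-1}=D_{-2}=1 .$$

The *last consistent index* $\ell$ is the largest integer in $[-1,k]$ such that $D_0,\dots,D_\ell$ are all positive.

We use the following standard facts [13]. There is a unique positive measure $Q_a$ with moments $a_0,\dots,a_\ell$ of the following form:

- for $\ell=2e-1$, it has $e$ atoms in $(0,\infty)$ (the Gauss rule, which is zero if $e=0$);
- for $\ell=2e$, it has $e$ atoms in $(0,\infty)$ and one at $0$ (the Radau rule).

We call $Q_a$ the *stopped rule*. Let $P$ be the monic polynomial whose zeros are the positive atoms. Put $\Pi=P^2$ if $\ell$ is odd and $\Pi=xP^2$ if $\ell$ is even. Then $\deg\Pi=\ell+1$, and

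$$\Lambda_a(\Pi)=D_{\ell+1}/D_{\ell-1}\le0\qquad\text{if }\ell<k. \tag{3}$$

Our integrands are the completely monotone functions

$$f(x)=\int_{(0,\infty)}e^{-vx}\,d\sigma(v), \tag{4}$$

where $\sigma$ is a nonzero positive measure with finite moments of all orders. For nodes $z_1,\dots,z_m\ge0$, with repetitions allowed, the Hermite interpolant $I_zf$ of degree less than $m$ satisfies

$$I_zf=\sum_{i=1}^mf[z_1,\dots,z_i]\prod_{j<i}(x-z_j),\qquad f-I_zf=f[z_1,\dots,z_m,x]\prod_{j\le m}(x-z_j). \tag{5}$$

A divided difference of $f$ on $i$ points has the strict sign $(-1)^{i-1}$.

Call a polynomial $g$ *alternating* if $g(-x)$ has nonnegative coefficients. By (5), every $I_zf$ is alternating. Write $b\preceq a$ if $(-1)^r(a_r-b_r)\ge0$ for all $r$. Then $\Lambda_b(g)\le\Lambda_a(g)$ for every alternating $g$.

For $y=(y_1,\dots,y_d)\in[0,\infty)^d$, let $g_y$ interpolate $f$ at $y_1,y_1,\dots,y_d,y_d$. Let $G_y$ interpolate at these nodes and at $0$. By (5), $g_y\le f\le G_y$ on $[0,\infty)$.

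**Theorem 1.** *Let $F$ be a positive measure on $[0,\infty)$ with finite moments $\mu_0,\dots,\mu_k$. Let $a$ be any real sequence and let $f$ have the form (4). For a polynomial $g=\sum g_rx^r$, put $\|g\|=\sum_r|g_r|\,|a_r-\mu_r|$. Then, for every $d\ge0$ and every $y\in[0,\infty)^d$,*

$$Q_a(f)\ge F(g_y)-\|g_y\|\qquad\text{if }2d-1\le k, \tag{6}$$

$$Q_a(f)\le F(G_y)+\|G_y\|\qquad\text{if }2d\le k. \tag{7}$$

*If $a\preceq\mu$, then also $Q_a(f)\le F(f)$.*

The degree in (6) and (7) may be far greater than $\ell$. Thus an early stop does not forfeit the guarantees of higher orders.

To interpret (6), let $y$ be the nodes of the $d$-node Gauss rule $F_d$ of $F$. Then $F(g_y)=F_d(f)$ is the value obtained from perfect data. Since $f-g_y$ has double zeros at the nodes, the coefficients of $g_y$ are the partial derivatives of $F_d(f)$ with respect to the moments. So (6) says that the *linearized* error bound of every order is a true bound for the stopped rule, however large the errors are. Small perturbations with $k=2d-1$ show that the coefficient one in front of $\|g_y\|$ cannot be reduced.

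The proof rests on two lemmas.

**Lemma 1.** *If $\ell<k$, there are alternating polynomials $u_-,u_+$ of degree at most $\ell+1$ such that $u_-\le f\le u_+$ on $[0,\infty)$ and*

$$\Lambda_a(u_+)\le Q_a(f)\le\Lambda_a(u_-).$$

*Proof.* Interpolate $f$ at the zeros of $\Pi$, and again at the zeros of $x\Pi$. By (5), the two remainders have opposite constant signs on $[0,\infty)$. Call the minorant $u_-$ and the majorant $u_+$. Their difference $u_+-u_-$ is a positive multiple of $\Pi$, so (3) gives $\Lambda_a(u_+)\le\Lambda_a(u_-)$.

The first interpolant has degree at most $\ell$ and agrees with $f$ on the atoms of $Q_a$. Hence one of these two numbers equals $Q_a(f)$. ∎

**Lemma 2.** *Let $\sigma$ in (4) have bounded support. Let $b_0,\dots,b_{2d-1}$ be real numbers such that $\Lambda_b(xT^2)>0$ for every monic $T$ of degree less than $d$ whose zeros all lie in $[0,\infty)$.*

*Then $\Lambda_b(g_y)$ attains a maximum over all lists $y$ of at most $d$ nonnegative nodes. A maximizer $z=(z_1,\dots,z_e)$ has distinct positive entries, and these carry a positive measure $\nu$ with moments $b_0,\dots,b_{2e-1}$. In particular, the maximum equals $\nu(f)$.*

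*Proof.* Let $E_1,E_2,\dots$ be independent standard exponential variables. The Hermite–Genocchi formula for the remainder in (5) gives, for $x<0$,

$$(I_ze^{-v\,\cdot})(x)=e^{-vx}\,\Pr\Big\{\sum_i\frac{E_i}{z_i-x}>v\Big\}.$$

For $v>0$ this is continuous in $z\in[0,\infty]^m$, with infinite nodes dropping out. Integrating against $\sigma$, we see that the coefficients of $g_y$ are continuous on the compact set $[0,\infty]^d$. Hence a maximizer $z$ exists.

Put $P=\prod_j(x-z_j)$ and $P_i=P/(x-z_i)$. Let $z'$ be $z$ with $z_i$ removed, and set

$$\phi(u)=f[z',z',u],\qquad A_0=\Lambda_b(P_i^2),\qquad A_1=\Lambda_b(xP_i^2)>0 .$$

Then $\phi>0$, $\phi'<0$ and $\phi''>0$. By (5), adjoining a node $u$ to $z'$ changes the objective by

$$A_0\phi(u)+\phi'(u)(A_1-A_0u).$$

If $A_0\le0$, this is negative for all $u\ge0$, contrary to the maximality of $z$. So $A_0>0$. The derivative of the expression is $\phi''(u)(A_1-A_0u)$, whence $z_i=A_1/A_0>0$. We have shown that

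$$\Lambda_b(P_i^2)>0,\qquad\Lambda_b(PP_i)=0\qquad(1\le i\le e). \tag{8}$$

Suppose that $z_1=z_2=u$. Let $z''$ be the list of the other nodes and $T$ its monic polynomial. Expand $f[z'',z'',x]=\sum_j\psi_j(x-u)^j$ near $u$. Then $\psi_4>0$.

Move the two nodes to $u\pm\varepsilon$. Reducing the series modulo $((x-u)^2-\varepsilon^2)^2$ shows that $g_z$ changes by

$$2\varepsilon^2T^2\{\psi_4(x-u)^2+\psi_5(x-u)^3\}+O(\varepsilon^4)=2\varepsilon^2\{\psi_4P_1^2+\psi_5PP_1\}+O(\varepsilon^4).$$

By (8), the objective increases for small $\varepsilon$, which is a contradiction.

The nodes are therefore distinct, and the $P_i$ span the polynomials of degree less than $e$. By (8), the interpolatory rule on $z$ reproduces $\Lambda_b$ through degree $2e-1$. Its weights $\Lambda_b(P_i^2)/P_i(z_i)^2$ are positive. ∎

*Proof of Theorem 1.* By truncation and passage to the limit, we may assume that $\sigma$ has bounded support. Fix $\varepsilon>0$.

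For (6), put $b_r=\mu_r-(-1)^r(|a_r-\mu_r|+\varepsilon)$. Then $b\preceq a$. For $T$ as in Lemma 2, the polynomial $-xT^2$ is alternating, so $\Lambda_b(xT^2)>F(xT^2)\ge0$. Let $z$ and $\nu$ be given by that lemma.

If $\ell\ge2e-1$, then

$$Q_a(f)\ge Q_a(g_z)=\Lambda_a(g_z)\ge\Lambda_b(g_z)=\nu(f).$$

If $\ell\le2e-2$, then Lemma 1 applies with $\deg u_+\le2e-1$, and

$$Q_a(f)\ge\Lambda_a(u_+)\ge\Lambda_b(u_+)=\nu(u_+)\ge\nu(f).$$

In both cases $Q_a(f)\ge\nu(f)\ge\Lambda_b(g_y)$. The last quantity tends to $F(g_y)-\|g_y\|$ as $\varepsilon\to0$.

For (7), put $b_r=\mu_r+(-1)^r(|a_r-\mu_r|+\varepsilon)$, so that $a\preceq b$. The function $f^*(x)=(f(0)-f(x))/x$ has the form (4), again with bounded support. If $g_y^*$ is its interpolant, then $G_y=f(0)-xg_y^*$. Since $x^2T^2$ is alternating, $\Lambda_b(x^2T^2)>0$. Thus Lemma 2 applies to $f^*$ and the sequence $b_1,\dots,b_{2d}$. It gives nodes $z$ and a measure $\nu^*$.

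Let $\nu=x^{-1}\nu^*+w_0\delta_0$, with $w_0$ chosen to make the total mass $b_0$. Then $\nu$ has moments $b_0,\dots,b_{2e}$. It is positive, because $w_0\prod_iz_i^2=\Lambda_b(\prod_i(x-z_i)^2)>0$. Moreover, $\nu(f)=\Lambda_b(G_z)\le\Lambda_b(G_y)$.

If $\ell\ge2e$, then $Q_a(f)\le\Lambda_a(G_z)\le\Lambda_b(G_z)=\nu(f)$. Otherwise,

$$Q_a(f)\le\Lambda_a(u_-)\le\Lambda_b(u_-)=\nu(u_-)\le\nu(f).$$

Letting $\varepsilon\to0$ gives (7).

Finally, suppose that $a\preceq\mu$. If $\ell<k$, then $Q_a(f)\le\Lambda_a(u_-)\le F(u_-)\le F(f)$. If $\ell=k$, then $Q_a$ is a Gauss rule, with nodes $z$ say, and $Q_a(f)=\Lambda_a(g_z)\le F(g_z)\le F(f)$. ∎

## 3. Quadrature Estimators of $H$

Define

$$x_j=\frac{Np_j}{1-p_j},\qquad F=\sum_jNp_j(1-p_j)^{N-1}\delta_{x_j},\qquad\kappa_r=N^r\Big/\binom Nr .$$

The moments of $F$ are exactly $\mu_{r-1}=\kappa_rEn_r$ for $1\le r\le N$.

We separate $H$ into a part that has an unbiased estimator and a remainder. For the first part we use the harmonic form [2] of Zhang's estimator [21],

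$$\hat H_0=\sum_{j:Z_j\ge1}\frac{Z_j}N\sum_{i=Z_j}^{N-1}\frac1i .$$

If $Z'$ is binomial $(N-1,p)$, then $E\sum_{i=Z'+1}^{N-1}i^{-1}=\int_p^1\{1-(1-u)^{N-1}\}\,du/u$. Hence

$$R:=H-E\hat H_0=\sum_jp_j\int_{p_j}^1\frac{(1-u)^{N-1}}u\,du=\frac1NF(f_0), \tag{9}$$

where we have substituted $1-u=(1-p_j)(1-t/N)$ and put

$$f_\tau(x)=\int_\tau^N\frac{w(t)}{x+t}\,dt,\qquad w(t)=(1-t/N)^{N-1}.$$

Note that $\int_0^Nw=1$. For $0<\tau\le1$, the function $f_\tau$ has the form (4), and $f_\tau(0)\le1+\log(1/\tau)$.

Let $k$ be the largest odd integer less than $N$. The first estimator uses the counts as they stand:

$$a_{r-1}=\kappa_rn_r,\qquad\check R=N^{-1}Q_a(f_{1/L}),\qquad\check H=\hat H_0+\check R. \tag{10}$$

For the second, put $N_r=\sum_{i\ge r}n_i$ and $\Delta_r=12\sqrt{N_rL}+48L$, and define

$$\tilde a_{r-1}=\kappa_r\{n_r+(-1)^r\Delta_r\},\qquad\tilde R=N^{-1}Q_{\tilde a}(f_{1/N}),\qquad\tilde H=\hat H_0+\tilde R. \tag{11}$$

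We call $\tilde H$ the *guarded* estimator. Using only $a_0,a_1$ and $\tau=0$ would give the estimator of [2].

These definitions keep Harris's quadrature and his stopping test, but they are not his formula verbatim. We use exact multinomial moments on $[0,\infty)$, and (9) replaces his allocation of the large classes. At even orders the extra node is at $0$ rather than at $N$. The logarithmic singularity is cut off at $\tau$.

Appendix 1 provides an event $\Omega$, of probability at least $1-2N^{-3}$, on which

$$|n_r-En_r|\le\Delta_r/2,\qquad\Delta_r\le C(\sqrt{L\,EN_r}+L)\qquad(1\le r\le N). \tag{12}$$

On $\Omega$ we have $\tilde a\preceq\mu$, and therefore $\tilde R\le R$ by Theorem 1. The same appendix shows that

$$\operatorname{Var}\hat H_0\le\frac VN,\qquad V=\sum_jp_j\{2+\log\min(N,1/p_j)\}^2\le\{2+\log\min(N,s)\}^2. \tag{13}$$

We measure the contribution of the rare classes by

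$$B(\eta)=\sum_jp_j\log(1+\eta/p_j).$$

This function is increasing and concave, vanishes at $0$, and satisfies

$$(\log2)\sum_j\min(p_j,\eta)\le B(\eta)\le\log(1+s\eta).$$

Since $x_j\ge Np_j$, we have $N^{-1}F(f_0-f_\tau)\le B(\tau/N)$. The measures $F$, $Q_a$ and $Q_{\tilde a}$ have mass at most $N$. So, for every sample, with the appropriate $\tau$,

$$|\check R-R|,\ |\tilde R-R|\le B(\tau/N)+1+L. \tag{14}$$

**Theorem 2.** *For every population and every $N\ge3$,*

$$\{E(\check H-H)^2\}^{1/2}\le\sqrt{V/N}+C\,B\Big(\frac1{N\log N}\Big)+CN^{-2/3},$$

*and the same holds for $\tilde H$. For a population with $s$ classes the right side is at most $C\{s/(N\log N)+\log s/\sqrt N\}$. Thus both estimators attain the minimax order (2) when $N\ge cs/\log s$.*

The proof consists of choosing nodes in Theorem 1. These nodes appear only in the analysis.

For any positive nodes $y$, put $P(x)=\prod_i(1-x/y_i)$ and $P(-x)^2=\sum_r\pi_rx^r$. For $f(x)=1/(x+t)$ with $t>0$, we have

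$$f-g_y=\frac{P(x)^2}{P(-t)^2(x+t)},\qquad G_y=\frac{1-xg_y}t,\qquad G_y-f=\frac xt(f-g_y). \tag{15}$$

The $\pi_r$ are elementary symmetric functions of positive numbers, so $\pi_{r+i}\le\pi_r\pi_i$. The coefficient of $x^{r-1}$ in $g_y$ therefore has absolute value

$$\sum_{i\ge0}\pi_{r+i}t^i\big/P(-t)^2\le\pi_r. \tag{16}$$

**Lemma 3.** *Let $m$ be odd, with $3\le m\le N/4$. Suppose either that $M=4m$ or that $\max_jx_j\le M$. For any sequence $a$, put*

$$h=\frac M{m^2},\qquad W=\frac1N\Big(2+\frac{8m}M\Big)^m\max_{1\le r\le m}|a_{r-1}/\kappa_r-En_r| .$$

*Then, for $0<\tau\le1$,*

$$R-N^{-1}Q_a(f_\tau)\le B(\tau/N)+B(7h/N)+W, \tag{17}$$

$$N^{-1}Q_a(f_\tau)-R\le\frac{11h}\tau B(h/N)+2m\{1+\log(1/\tau)\}W. \tag{18}$$

*Proof.* Take

$$P(x)=\frac{\sin m\theta}{m\sin\theta},\qquad x=M\sin^2\theta .$$

This polynomial has degree $d=(m-1)/2$, has all its zeros in $(0,M)$, and equals $1$ at $0$. We first show that

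$$(1-p_j)^{N-1}P(x_j)^2\le\min(1,h/x_j). \tag{19}$$

This is clear when $x_j\le M$. For $x\ge M=4m$, let $T_m$ be the Chebyshev polynomial. Then

$$xP(x)^2/h=T_m(\sqrt{x/M})^2\le(4x/M)^m\le(1+x/N)^{N-1}.$$

The last inequality holds at $x=M$, since $(1+M/N)^{N-1}\ge2^{M/2}=4^m$. It persists for larger $x$, since $m/x\le(N-1)/(N+x)$ there. As $1+x_j/N=(1-p_j)^{-1}$, this proves (19).

Next, $P(-t)\ge1+(m^2-1)t/(6M)\ge1+t/(7h)$. Writing $t=M\sinh^2\theta$, we also have $P(-t)^2\le e^{2m\theta}\le(2+4t/M)^m$. Since $\kappa_r\le(2m)^r$ for $r\le m$, it follows that

$$\sum_r\pi_r\kappa_r\le P(-2m)^2\le(2+8m/M)^m,$$

where the sum is over $r\ge1$. Similarly, $\sum_{r\ge0}\pi_r\kappa_{r+1}\le2m(2+8m/M)^m$.

Let $S(t)=F(1/(x+t))$ and $S_a(t)=Q_a(1/(x+t))$. Theorem 1, together with (15), (16) and (19), gives

$$\frac{S(t)-S_a(t)}N\le\frac1{(1+t/7h)^2}\sum_j\frac{p_j\min(1,h/x_j)}{x_j+t}+W, \tag{20}$$

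$$\frac{S_a(t)-S(t)}N\le\frac1{t(1+t/7h)^2}\sum_j\min(p_j,h/N)+\frac{2mW}t .$$

Multiply by $w(t)$ and integrate over $[\tau,N]$. The second inequality yields (18). For the first, integration by parts and Jensen's inequality give, with $\beta=7h$,

$$\int_0^\infty\frac{dt}{(1+t/\beta)^2(x+t)}=\int_0^\infty\log(1+t/x)\,\frac{2\beta^2\,dt}{(\beta+t)^3}\le\log(1+\beta/x).$$

Adding the bound $B(\tau/N)$ for the interval $[0,\tau]$ yields (17). ∎

*Proof of Theorem 2.* By (14), we may assume that $N$ is large. Take $M=4m$, where $m$ is the largest odd integer with $4^m\le N^{1/8}$. Then $h$ is of order $1/L$.

Write $B^*=B(1/(NL))$. We have $EN_1\le\sum_j\min(1,Np_j)\le2NLB^*$. Hence, on $\Omega$, for either $a$ or $\tilde a$,

$$L^2W\le CL^3\big(N^{-3/8}\sqrt{B^*}+N^{-7/8}\big)\le B^*+CN^{-2/3}.$$

Now (17) and (18) give $|\check R-R|\le C(B^*+N^{-2/3})$ on $\Omega$. For $\tilde R$, the same bound follows from (17) and $\tilde R\le R$. Off $\Omega$ we use (14). Finally,

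$$\check H-H=(\hat H_0-E\hat H_0)+(\check R-R),$$

and likewise for $\tilde H$, so (13) completes the proof. ∎

We now come to Harris's question about the order. Suppose that $2d-1\le k$ and that the $p_j$ take at least $d$ distinct values. Let

$$H_d=E\hat H_0+N^{-1}F_d(f_0)$$

be the value of the $d$-node method on perfect data. Let $c_{d,r}$ be the derivative of $N^{-1}F_d(f_0)$ with respect to $En_r$.

**Theorem 3.** *For every population, on the event $\Omega$,*

$$0\le R-\tilde R\le\min_d\Big\{(H-H_d)+\frac32\sum_{r=1}^{2d}|c_{d,r}|\,\Delta_r\Big\}+B(N^{-2}),$$

*where the minimum is over the orders just described.*

*Proof.* The first inequality was noted after (12). For the second, apply (6) to $f_{1/N}$ at the nodes of $F_d$, and use $|\tilde a_{r-1}-\mu_{r-1}|\le\frac32\kappa_r\Delta_r$.

The interpolant of $f_0-f_{1/N}$ is alternating. So the coefficients of the interpolant of $f_{1/N}$ are bounded in absolute value by those for $f_0$, which are $Nc_{d,r}/\kappa_r$. Lastly, Gauss rules underestimate $1/(x+t)$, so

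$$F_d(f_0-f_{1/N})\le F(f_0-f_{1/N})\le NB(N^{-2}). \qquad ∎$$

## 4. Examples

The same estimator $\tilde H$ is used in all three examples. It is told nothing about the population.

**Example 1. Equal probabilities.** Let $p_j=1/s$, with $s\ge N$. Then $H_1=H$, and the single node is $y=N/(s-1)$. We have $f_0(y)\le\log(1+1/y)$, $|f_0'(y)|\le1/y$ and $EN_2\le N^2/s$. Theorem 3 gives, on $\Omega$,

$$0\le R-\tilde R\le C\Big(\log s\sqrt{L/N}+\frac{\sqrt{sL}}N+\frac{sL}{N^2}\Big).$$

Thus $\tilde H$ is consistent as soon as $N/\sqrt{s\log s}\to\infty$.

**Example 2. Populations without large classes.** Let $\mathcal P(s,M)$ consist of the populations with at most $s$ classes and $\max_jNp_j\le M$. Put

$$D=\frac{\log N}{\log(e\log N/M)} .$$

**Theorem 4.** *There is an absolute constant $N_0$ such that the following holds for $N\ge N_0$ and $N^{-1/25}\le M\le\log N$. First,*

$$\sup_{\mathcal P(s,M)}\{E(\tilde H-H)^2\}^{1/2}\le C\log\Big(1+\frac{sM}{ND^2}\Big). \tag{21}$$

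*Second, if $sM\ge6N$, then every estimator $H^*$ satisfies*

$$\sup_{\mathcal P(s,M)}\{E(H^*-H)^2\}^{1/2}\ge c\min\Big(1,\frac{sM}{ND^2}\Big). \tag{22}$$

*Hence, for $6\le sM/N\le D^2$, the minimax error is of order $sM/(ND^2)$, and $\tilde H$ attains it.*

*Proof.* The lower bound is proved in Appendix 2.

For large $N$ we have $x_j\le2M$ and $24\le D\le L$. Apply Lemma 3 with $2M$ in place of $M$, and with $m$ the largest odd integer not exceeding $D/8$. Then

$$(2+4m/M)^m\le(eL/M)^{2m}\le N^{1/4}.$$

So $W\le N^{-1/5}$ on $\Omega$. Also $1/N\le h\le CM/D^2$. By (17),

$$0\le R-\tilde R\le CB(M/(ND^2))+N^{-1/5}\qquad\text{on }\Omega .$$

Since $p_j\le M/N$, we have $B(M/(ND^2))\ge\log(1+L^{-2})$. This term therefore absorbs $N^{-1/5}$, the standard deviation in (13), and the contribution of (14) off $\Omega$. Now use $B(\eta)\le\log(1+s\eta)$. ∎

To illustrate, fix $A\ge6$ and consider populations with at most $s$ classes and all $p_j\le A/s$. Here $M=AN/s$.

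- At $N=s$, the optimal error is of order $(\log\log s/\log s)^2$. The unrestricted rate (2) is $1/\log s$.
- At $N=s/\log s$, the optimal error is still of order $(\log\log s/\log s)^2$. The unrestricted rate does not tend to zero.
- The estimator $\tilde H$ is uniformly consistent whenever $N=s^{1-o(1)}$. No estimator is uniformly consistent with $N\le s^{1-\gamma}$ for a fixed $\gamma>0$.

**Example 3. The Zipf distribution.** Let $p_j=j^{-1/\alpha}/\zeta(1/\alpha)$, with $0<\alpha<1$ fixed. Harris examined the case $\alpha=2/3$ numerically, on perfect data. Hashino and Tsukuda [11] recently found the exact bias of the natural estimator, which is of order $N^{\alpha-1}$. Let $K_\alpha$ and $I_{-\alpha}$ be the modified Bessel functions, and put

$$J_\alpha=2\int_0^\infty u^{-\alpha}\frac{K_\alpha(2\sqrt u)}{I_{-\alpha}(2\sqrt u)}\,du .$$

**Theorem 5.** *For this population, as $N\to\infty$, the last consistent index $\ell$ of the guarded moments satisfies*

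$$\frac{\ell}{\log N}\to\frac{\alpha}{2\log3}$$

*in probability. Moreover,*

$$R-\tilde R=(1+o_P(1))\,\frac{\alpha J_\alpha}{\zeta(1/\alpha)^\alpha}\Big(\frac{\alpha N\log N}{4\log3}\Big)^{\alpha-1}.$$

By (13), $H-\tilde H$ differs from $R-\tilde R$ by $O_P(N^{-1/2})$. For $\alpha>1/2$, the display is therefore the exact asymptotic error of $\tilde H$. The proof is in Appendix 3.

## 5. Concluding Remarks

The stopped rule does not depend on the integrand, so the same measure serves for other functionals. For example, $S(0)=E(s-N_1)$ is the expected number of unseen classes when $s<\infty$. Let $t\downarrow0$ in (20), with $m$ and $M$ as in the proof of Theorem 2. For large $N$ we obtain, on $\Omega$,

$$0\le E(s-N_1)-Q_{\tilde a}(1/x)\le C\sum_j\min\Big(1,\frac1{NLp_j}\Big)+CN^{1/8}(\sqrt{sL}+L).$$

Thus the guarded form of the estimators in [4, 14] does not overshoot on $\Omega$. Its error is $o(s)$ whenever $NL\min_jp_j\to\infty$ and $N\le s^2$.

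The optimality statements in Theorems 2 and 4 concern orders of magnitude, not constants. The constants in $\Delta_r$ are conservative, and we have not studied performance in small samples. Any simultaneous error bars satisfying the first inequality in (12) give Theorem 3. Theorems 3 to 5 are proved only for the guarded estimator, and we make no claim about Harris's formula exactly as printed.

## Appendix 1. Two Bounds for Occupancy Counts

**Proof of (12).** For fixed $r$, the indicators $1\{Z_j\ge r\}$ are negatively associated [5]. Bernstein's inequality therefore applies to their sum $N_r$; an infinite sum is handled by passage to the limit. Put $v=4L$, and let $\Omega$ be the event that

$$|N_r-EN_r|\le\sqrt{2v\,EN_r}+v/3\qquad(1\le r\le N). \tag{A.1.1}$$

Then $\Pr(\Omega)\ge1-2Ne^{-v}=1-2N^{-3}$.

Solving the quadratic inequalities in (A.1.1) gives $|\sqrt{N_r}-\sqrt{EN_r}|\le1.63\sqrt v$. This proves the second part of (12). It also gives $|N_r-EN_r|\le\sqrt{2vN_r}+3v$. Since $n_r=N_r-N_{r+1}$ and $N_{r+1}\le N_r$, we get

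$$|n_r-En_r|\le2\sqrt{8N_rL}+24L\le\Delta_r/2. \qquad ∎$$

**Proof of (13).** Let $Z'$ count the observations among $X_2,\dots,X_N$ that lie in the class of $X_1$. Direct subtraction shows that $N\hat H_0$ equals a function of $X_2,\dots,X_N$ plus

$$Y=\sum_{i=Z'+1}^{N-1}\frac1i+1\{Z'=0\},\qquad0\le Y\le2+\log\frac N{Z'+1}.$$

The Efron–Stein inequality gives $\operatorname{Var}\hat H_0\le EY^2/N$.

Given that $X_1$ is in class $j$, the mean of $N/(Z'+1)$ is at most $\min(N,1/p_j)$. The function $(2+\log u)^2$ is increasing and concave for $u\ge1$. Jensen's inequality gives $EY^2\le V$, and a second application gives the stated bound on $V$. ∎

## Appendix 2. The Lower Bound in Theorem 4

We use the method of matching moments, as in [16, 18], with the change of measure of Wu and Yang [19]. All estimates are uniform over the stated range of $s$ and $M$.

Put $m=\lceil16D\rceil$, $h=M/(2m^2)$, and $\xi_i=(M/2)\sin^2(i\pi/2m)$ for $0\le i\le m$. Let $l_i$ be the Lagrange polynomials for these nodes, and define the signed measure

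$$\rho=\delta_h-\sum_il_i(-h)\,\delta_{\xi_i+2h}.$$

It is carried by $[h,M]$ and annihilates polynomials of degree at most $m$. The signs of the $l_i(-h)$ alternate, so its total variation is $1+T_m(1+2/m^2)\le1+\cosh2<5$.

The interpolation remainder formula gives

$$\int\frac{d\rho(\lambda)}{\lambda+t}=\frac1{h+t}\prod_{i=0}^m\frac{\xi_i+h}{\xi_i+2h+t}>0 .$$

Since $\xi_i\ge hi^2$, the product is at least $\prod_{i\ge0}(i^2+1)/(i^2+3)>0$ for $t\le h$. Integration over $t>0$ yields

$$-\int\log\lambda\,d\rho(\lambda)\ge c. \tag{A.2.1}$$

Let $\rho_\pm$ be the positive and negative parts of $\rho$. Complete the measures $(h/3\lambda)\,d\rho_\pm(\lambda)$ to probability measures $\Gamma_\pm$ by adding atoms at $0$. Then $\Gamma_+$ and $\Gamma_-$ have the same moments through order $m$, and their common mean $\bar\lambda$ is at most $h$. By (A.2.1), their expectations of $\lambda\log\lambda$ differ by at least $ch$.

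We now define two random populations. Give $J=\min(\lfloor s/2\rfloor,\lfloor N/h\rfloor)$ classes independent intensities drawn from $\Gamma_\pm$. Add $\lceil2N/M\rceil\le s/2$ classes with equal intensities totalling $2N-J\bar\lambda$. Each of these fixed intensities lies in $[M/3,M]$.

Let $\Sigma$ be the sum of all the intensities, and put $p_j=\lambda_j/\Sigma$. Since $\Sigma\ge N$ always, the population belongs to $\mathcal P(s,M)$. Its entropy is

$$H=\log\Sigma-\Sigma^{-1}\sum_j\lambda_j\log\lambda_j .$$

For large $N$, every positive intensity satisfies $|\log\lambda_j|\le L$. Also $E\Sigma=2N$, $\operatorname{Var}\Sigma\le NL$, and $\operatorname{Var}\sum_j\lambda_j\log\lambda_j\le NL^3$. Hence, under the two priors, $H=H_\pm+O_P(L^{3/2}N^{-1/2})$, where the constants $H_\pm$ satisfy

$$|H_+-H_-|\ge cJh/N\ge c\min\{1,sM/(ND^2)\}\ge cL^{-2}. \tag{A.2.2}$$

Suppose that we observe independent Poisson counts with these intensities. Expand the Poisson probabilities in powers of $\lambda$. The two laws of a single count are then seen to be at $\ell^1$ distance at most $\sum_{i>m}(2M)^i/i!$.

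Put $v=eL/M\ge e$. Since $\log v\le2\sqrt v/e$, we have $D/M\ge\sqrt v/2$, and so $m/(2eM)\ge\max(2,\sqrt v)$. Consequently,

$$\sum_{i>m}\frac{(2M)^i}{i!}\le\Big(\frac{2eM}m\Big)^m\le v^{-8D}=N^{-8}.$$

As $J\le N^2$, the two laws of the whole vector of counts are at distance $o(1)$.

The total count is at least $N$ with probability tending to one. On that event, order the observations at random and keep the first $N$. This produces an independent sample from $p$. So the two laws of a sample of size $N$ are also at distance $o(1)$.

It follows that, under one of the priors, any estimator errs by at least $|H_+-H_-|/3$ with probability at least $1/2-o(1)$. Together with (A.2.2), this proves (22). ∎

## Appendix 3. Proof of Theorem 5

Put $\zeta=\zeta(1/\alpha)$ and $\Theta=\alpha(N/\zeta)^\alpha$. We compare the data with the measure $dF^0=\Theta x^{-\alpha}e^{-x}dx$, whose moments are $\mu^0_{r}=\Theta\,\Gamma(r+1-\alpha)$. Write $f=f_{1/N}$. All estimates below are uniform on $\Omega$.

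**The moments.** The summand in $En_r=\sum_j\binom Nrp_j^r(1-p_j)^{N-r}$ is unimodal in $j$ and at most one. Comparison with a beta integral gives, for $r\le L$,

$$En_r=\alpha\zeta^{-\alpha}\frac{\Gamma(r-\alpha)\,\Gamma(N+1)}{r!\,\Gamma(N+1-\alpha)}+O(1)=\frac{\mu^0_{r-1}}{\kappa_r}+O(1).$$

Thus $cN^\alpha L^{-2}\le EN_r\le CN^\alpha$. By (A.1.1), $\Delta_r=N^{\alpha/2+o(1)}$. Then (12) gives

$$(-1)^r(\mu^0_r-\tilde a_r)=r!\,N^{\alpha/2+o(1)}\qquad(0\le r\le L-1). \tag{A.3.1}$$

**The target.** We have $\sum_{p_j\le u}p_j=\alpha\zeta^{-\alpha}u^{1-\alpha}/(1-\alpha)+O(u)$. Substitution in (9) gives

$$NR=\Theta\,\Gamma(1-\alpha)/(1-\alpha)+O(1).$$

The leading term equals $\int_0^\infty e^{-t}F^0(1/(x+t))\,dt$. Extend $w$ by zero beyond $N$. Then $|w(t)-e^{-t}|\le CN^{-1/2}e^{-t/4}$, while $F^0(1/(x+t))\le C\Theta t^{-\alpha}$. Therefore

$$NR=F^0(f)+o(\Theta L^{\alpha-1}). \tag{A.3.2}$$

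**The quadrature error.** The nodes of the Gauss rule $F^0_d$ are the zeros of the Laguerre polynomial [17, Chapter V]

$$P_d(x)=\sum_{i=0}^d\binom di\frac{(-x)^i}{(1-\alpha)_i},$$

where $(1-\alpha)_i$ is the rising factorial. Let $\mathcal E_d=F^0(f)-F^0_d(f)$, which is nonincreasing in $d$. By (15), orthogonality and Rodrigues' formula,

$$\mathcal E_d=\frac{\Theta\,d!}{(1-\alpha)_d}\int_{1/N}^N\frac{w(t)}{P_d(-t)}\int_0^\infty\frac{x^{d-\alpha}e^{-x}}{(x+t)^{d+1}}\,dx\,dt .$$

Substitute $t=u/d$, with $d$ of order $L$. The inner integral tends to $2u^{-\alpha/2}K_\alpha(2\sqrt u)$, and its integrand is at most $x^{-\alpha}/(x+u)$. Also

$$1+u\le P_d(-u/d)\to\Gamma(1-\alpha)\,u^{\alpha/2}I_{-\alpha}(2\sqrt u),\qquad\frac{d!}{(1-\alpha)_d}\sim\Gamma(1-\alpha)\,d^\alpha .$$

Dominated convergence, with majorant $Cu^{-\alpha}/(1+u)$, gives

$$\mathcal E_d\sim\Theta J_\alpha d^{\alpha-1}. \tag{A.3.3}$$

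**The amplification of errors.** Let $P_d(-x)^2=\sum_r\pi_rx^r$. For $i\le d$, the ratio $i!/(1-\alpha)_i$ lies between $1$ and $Cd$. Hence, up to a factor polynomial in $d$, the sum $\sum_r\pi_rr!$ equals

$$\sum_{i,j}\binom di\binom dj\binom{i+j}i=\sum_u\binom du^24^{d-u}.$$

The last sum lies between $9^d/(d+1)$ and $9^d$. So, for $d\le L$,

$$\sum_r\pi_rr!=9^dN^{o(1)},\qquad F^0(P_d^2)=\frac{\Theta\,\Gamma(1-\alpha)\,d!}{(1-\alpha)_d}=N^{\alpha+o(1)}. \tag{A.3.4}$$

**Conclusion.** Put $d_N=\alpha L/(4\log3)$, so that $9^{d_N}=N^{\alpha/2}$. Fix $0<\varepsilon<1/4$, and let $d^\pm=\lfloor(1\pm\varepsilon)d_N\rfloor$.

By (A.3.1) and (A.3.4), $\Lambda_{\tilde a}(P_{d^+}^2)<0$ for large $N$. Hence $\ell<2d^+$. Let $d'=\lfloor\ell/2\rfloor+2\le d^++1$. Lemma 1 and (A.3.1) give

$$Q_{\tilde a}(f)\le\Lambda_{\tilde a}(u_-)\le F^0(u_-)=F^0_{d'}(u_-)\le F^0_{d'}(f).$$

In the other direction, apply (6) with $F^0$ at the zeros of $P_{d^-}$. By (16), (A.3.1) and (A.3.4), the error term is at most $N^{\alpha-\varepsilon\alpha/2+o(1)}$. Thus

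$$\mathcal E_{d^++1}\le\mathcal E_{d'}\le F^0(f)-Q_{\tilde a}(f)\le\mathcal E_{d^-}+o(\Theta L^{\alpha-1}).$$

Since $\varepsilon$ is arbitrary, (A.3.2) and (A.3.3) give $R-\tilde R\sim N^{-1}\Theta J_\alpha d_N^{\alpha-1}$, which is the stated formula.

The same inequalities force $d'\ge(1-2\varepsilon)d_N$ for large $N$, because otherwise $\mathcal E_{d'}$ would exceed the right side. Hence $\ell\sim2d_N$. ∎
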